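# Limits of Fault Detection in Multi-Hop Control Networks with Latency and Switching Link Failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Multi-hop Control Network (MCN), link failures can be handled by a fault detector with a bank of controllers, or by one fixed LTI controller. We compare the two options for single-input plants, when failures of the actuation network switch arbitrarily fast. If all routes have the same delay, the network acts as a switching gain with some relative spread $\delta$. Let $\gamma_N$ be the optimal $H^\infty$ norm of a complementary sensitivity function, given the unstable poles and the loop latency $N$. When the plant has no zeros on or outside the unit circle, $\delta\gamma_N<1$ suffices for one LTI controller. We prove that $\delta\gamma_N<200$ is necessary for every controller, even a nonlinear time-varying one that is told each failure as soon as it can affect the output. The constant depends on neither the plant nor the latency. Under these assumptions and with nonnegative weights, the number of disjoint routes needed to withstand $k$ failures per command is therefore of order $k\gamma_N$. For unequal delays and arbitrary real weights, the same lower bound holds for the number of links leaving the controller.

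## 1. Introduction

When a feedback loop is closed over a wireless multi-hop network, each command is relayed by several nodes before it is applied. Sending it along many routes protects it against link failures. Relaying also takes time, so the controller issues several further commands before it can see what happened to the first one.

Di Benedetto, D'Innocenzo and Serra (2011) showed how to weight the links so that the system is stabilizable under each failure configuration that leaves the network connected. Each configuration gets its own controller. A residual generator selects among the controllers, and failures are assumed to be rare. Their paper ends by asking when a unique LTI controller can cope with the switching caused by failures. It also asks for an optimal choice of weights and scheduling, and for a treatment of dynamic routing.

These questions share a common core: how much redundancy does a given plant require, and how much of it can a fault detector save? Small-gain arguments give sufficient conditions. The difficulty is a converse that covers every detector and every reconfiguration law, since such schemes are nonlinear, time-varying and have unbounded memory.

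In Section 3 we model a single-input MCN whose actuation links fail and recover with no dwell time. We call it *aligned* if all routes have the same delay. We also define an explicit index $\gamma_N$, which depends only on the unstable poles and on the loop latency $N$.

Our first result, in Section 4, concerns an aligned MCN whose gain has relative spread $\delta$. No controller can stabilize it unless $\delta\gamma_N<200$. On the other hand, $\delta\gamma_N<1$ is enough for one LTI controller, provided the plant has no zeros on or outside the unit circle. If only one pole lies outside the unit circle, the constant 200 can be replaced by 1.

Our second result, in Section 5, is a min-cut law. Consider an aligned network with $\lambda$ link-disjoint routes and nonnegative weights, in which each command meets at most $k$ faulty links. Then

$$\gamma_N<200\,\frac{2\lambda-k}{k}\quad\text{is necessary,}\qquad\qquad \gamma_N<\frac{2\lambda-k}{k}\quad\text{is sufficient.}$$

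Necessity holds even if the weights are chosen anew for each command. Sufficiency holds, under the same assumption on zeros, with static weights and one LTI controller. We also give a necessary condition for networks that are not aligned.

In Section 6 we give examples. One of them shows that the required redundancy can be arbitrarily large while the topological entropy and the mean-square stabilization cost are arbitrarily small.

## 2. Related work

The MCN model originates in Alur et al. (2009). Detection of faulty links and nodes in this model is studied by D'Innocenzo, Di Benedetto and Serra (2011) and by D'Innocenzo, Di Benedetto and Smarra (2013). Jungers et al. (2014) treat the switching delays caused by routing. Park and Sahai (2013) characterize stabilizability over a fixed LTI relay network by cut conditions.

For an unknown *constant* gain, the best margin of an LTI controller was found by Khargonekar and Tannenbaum (1985). Their formula implies that the small-gain condition is tight within a factor 2 among LTI controllers. It gives no bound for other controllers, and periodic compensation can greatly enlarge that margin (Khargonekar et al., 1985). Limits on nonlinear controllers are known for unstructured *dynamic* uncertainty (Poolla and Ting, 1987). A switching gain is a much weaker opponent, because it can only rescale the current command. Against memoryless time-varying uncertainty, nonlinear feedback can succeed where linear feedback fails (Blanchini and Megretski, 1999).

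Without delay, quadratic stabilizability under a sector-bounded gain is governed by the product of the unstable poles (Elia and Mitter, 2001; Fu and Xie, 2005). Qiu et al. (2013) and Chen et al. (2014) obtain related conditions for several channels. Independent random gains lead to an $H^2$ problem (Elia, 2005). The closest converse that we know for arbitrary controllers and worst-case gains is the zero-error control capacity of Ranade and Sahai (2017), which treats a first-order plant with no delay. We know of no earlier converse that is tight within an absolute constant for all orders and latencies.

We use two results from operator theory. One is the interpolation theorem of Sarason (1967). The other is the reproducing kernel thesis for Hankel operators of Bonsall (1984), with the constant obtained by Treil (2015). Our use of a martingale as a certificate against causal strategies is in the spirit of Rockafellar and Wets (1976). The sufficiency proofs below are standard robust control, and the contribution lies in the converses.

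## 3. Modeling of MCNs with switching failures

Time is divided into frames of $\Pi$ slots. The frame length is fixed, the plant is sampled once per frame, and $t=0,1,\dots$ counts frames.

**Definition 1.** An MCN consists of the following.

- A sampled plant $x(t+1)=Ax(t)+Bu(t)$, $y(t)=Cx(t)$, with scalar input and $(A,B)$ stabilizable. The output may be a vector. The sensing network is fault-free, and its dynamics are included in $(A,B,C)$. The relative degree $r=\min\{j\ge1: CA^{j-1}B\neq0\}$ is finite.
- An acyclic graph $(V,E)$ with a controller node $v_c$ and an actuator node $v_u$. A *route* is a directed path from $v_c$ to $v_u$. Every link lies on a route.
- A schedule $\eta:E\to\{1,\dots,\Pi\}$, which gives the slot of each link.
- A weight function $W:E\to\mathbb R$. The weight $W(\rho)$ of a route $\rho$ is the product of the weights of its links.

In its slot, a link transmits the sum of the values held by its tail node, multiplied by its weight. A link that is down delivers zero. The controller issues the command $w(s)$ at the start of frame $s$. The network is initially empty, so $w(s)=0$ for $s<0$.

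Along a route $\rho$, command $s$ crosses the link $e$ in frame $s+d(\rho,e)$. Here $d(\rho,e)=0$ for the first link, and $d$ increases by one whenever the next link is not scheduled strictly later than the previous one. The delay $d(\rho)$ of the route is one more than the value of $d(\rho,\cdot)$ at its last link. Therefore

$$u(t)=\sum_\rho W(\rho)\,\theta_\rho(t-d(\rho))\,w(t-d(\rho)),\tag{1}$$

where $\theta_\rho(s)=1$ if every link of $\rho$ is up when command $s$ crosses it along $\rho$, and $\theta_\rho(s)=0$ otherwise.

Let $f(s)$ be the set of links that are down in a frame in which they carry command $s$. Given a family $\mathcal F\subseteq2^E$ with $\varnothing\in\mathcal F$, a failure pattern is *admissible* if $f(s)\in\mathcal F$ for every $s$. The family of all sets of at most $k$ links, $k\geq1$, is denoted by $\mathcal F_k$.

The *loop latency* is

$$N=D+r,\qquad D=\min_\rho d(\rho).$$

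The output $y(t)$ is affected only by commands issued up to time $t-N$.

**Definition 2.** An *informed controller* chooses $w(t)$ as an arbitrary function of $t$, $x(0)$, $y(0),\dots,y(t)$ and $f(0),\dots,f(t-N)$. The MCN is *stabilizable* if, for some informed controller and every $x(0)$, both $x(t)$ and $w(t)$ tend to zero uniformly over admissible patterns. It is *LTI stabilizable* if a finite-dimensional LTI controller, whose only input is $y$, makes the loop exponentially stable uniformly over admissible patterns.

Informed controllers include every scheme that detects failures from the input and output and then reconfigures the control law.

**Definition 3.** An MCN is *aligned* if $d(\rho)=D$ for every route $\rho$.

**Example 1.** Let the nodes be arranged in layers $0,\dots,h$, with $v_c$ in the first, $v_u$ in the last, and links only from one layer to the next. Let all links entering layer $j$ use slot $1+((j-1)\bmod\Pi)$, so that distant layers reuse the same slot. This pipelined network is aligned, with $D=\lceil h/\Pi\rceil$. $\square$

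**Proposition 1.** In an aligned MCN,

$$u(s+D)=g_{f(s)}\,w(s),\qquad g_f=\sum_{\rho\cap f=\varnothing}W(\rho),$$

and every sequence $f(0),f(1),\ldots$ in $\mathcal F$ comes from an admissible pattern.

*Proof:* Let $\rho$ and $\rho'$ contain $e$. Following $\rho'$ up to $e$ and then $\rho$ gives a route of delay $d(\rho',e)+D-d(\rho,e)$. Hence $d(\rho,e)=d(\rho',e)$. So each link carries each command in exactly one frame, and carries different commands in different frames. Both claims follow from (1). $\blacksquare$

If all the gains $g_f$, $f\in\mathcal F$, are positive, we define the central gain and the *spread* by

$$\bar g=\frac{g_{\max}+g_{\min}}2,\qquad \delta=\frac{g_{\max}-g_{\min}}{g_{\max}+g_{\min}}\in[0,1).$$

We now turn to the plant. Let $p_1,\dots,p_n$ be the eigenvalues of $A$ of modulus at least 1, with multiplicity and in order of decreasing modulus. We assume $n\ge1$ and put $\alpha_j=1/p_j$.

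**Definition 4.** The *instability index* at latency $N$ is the spectral norm $\gamma_N=\|S^{-N}\|$, where $S$ is the lower triangular $n\times n$ matrix with entries

$$S_{jj}=\alpha_j,\qquad S_{ij}=\sqrt{(1-|\alpha_i|^2)(1-|\alpha_j|^2)}\prod_{j<l<i}(-\bar\alpha_l)\quad(i>j).$$

The entries of $S$ are continuous in the poles. Poles on the unit circle contribute a separate diagonal unitary block. Thus $\gamma_N=1$ if all $n$ poles are on the circle, and otherwise deleting those poles does not change $\gamma_N$.

We write transfer functions in the delay variable $\zeta=z^{-1}$. Then $H^2$ and $H^\infty$ are the Hardy spaces of the unit disc, and $P_+$ is the orthogonal projection of $L^2$ onto $H^2$. Integrals are over the unit circle, with normalized measure. A rational function is *stable* if it has no poles in the closed disc.

Suppose that all $|\alpha_j|<1$, and let $\Theta$ be the Blaschke product with zeros $\alpha_j$. Put

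$$K_\Theta=H^2\ominus\Theta H^2=\Big\{q(\zeta)\Big/\prod_j(1-\bar\alpha_j\zeta):\ \deg q<n\Big\}.$$

Then $S$ is the matrix, in the Takenaka–Malmquist orthonormal basis, of multiplication by $\zeta$ compressed to $K_\Theta$ (see Nikolski, 2002). For $h\in H^\infty$ and $\varphi\in K_\Theta$ we have $h(S)^*\varphi=P_+(\bar h\varphi)$. In particular, $S^*$ is the backward shift. It follows, by continuity in the general case, that $\|S\|\le1$. Hence $\gamma_N$ is nondecreasing in $N$.

We use the following two known results.

**Fact 1** (Sarason, 1967). If all $|\alpha_j|<1$, then $\gamma_N$ is the least norm of a function $H_0\in H^\infty$ with $H_0(S)=S^{-N}$, that is, such that $\Theta$ divides $1-\zeta^NH_0$. The minimum is attained by a stable rational function.

The poles are symmetric about the real axis, so averaging $H_0(\zeta)$ with $\overline{H_0(\bar\zeta)}$ gives a minimizer with real coefficients.

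**Fact 2** (Bonsall, 1984; Treil, 2015). For $|a|<1$ let $k_a(\zeta)=\sqrt{1-|a|^2}/(1-\bar a\zeta)$. Every bounded Hankel operator $\Gamma$ on $H^2$ satisfies

$$\|\Gamma\|\le2\sqrt e\,\sup_{|a|<1}\|\Gamma k_a\|.$$

The next assumption is needed only for sufficiency.

**Assumption Z.** The matrix $\begin{bmatrix}zI-A&-B\\ C&0\end{bmatrix}$ has full column rank whenever $|z|\ge1$.

It holds if the state is measured. It also holds if $(C,A)$ is detectable and the output includes a delayed copy of the applied input.

## 4. Stabilizability of aligned MCNs

We isolate the converse as a statement about a game. Fix a real invertible matrix $\hat A$, a real vector $b$, a number $\delta\in(0,1]$, an integer $N\ge1$ and a finite set $\mathcal F$.

At time $t$, the first player knows $\xi(0)$ and $f(0),\dots,f(t-N)$. This player announces a real number $w(t)$ and vectors $\omega_f(t)$, $f\in\mathcal F$, whose convex hull contains both $(1-\delta)w(t)b$ and $(1+\delta)w(t)b$. The second player then picks $f(t)\in\mathcal F$, and

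$$\xi(t+1)=\hat A\xi(t)+\omega_{f(t)}(t).$$

The game is *winnable* if, for each $\xi(0)$, the first player can make $\xi(t)\to0$ uniformly over the choices of the second player.

**Lemma 1.** Let $(c_t)_{t\ge0}$ be a real vector martingale for a filtration $(\mathcal B_t)$, with $c_0$ deterministic and nonzero. Put $\Phi_t(s)=c_t^\top\hat A^{-s-1}b$. Suppose that

$$|\Phi_t(t)|\le\delta\,\mathbb E\big[\,|\Phi_{t+N}(t)|\ \big|\ \mathcal B_t\big]\quad\text{for all }t\ge0,\tag{2}$$

$$\sup_t\ \mathbb E\,\|c_{t+N}^\top\hat A^{-t}\|<\infty.\tag{3}$$

Then the game is not winnable.

*Proof:* Take $\xi(0)=c_0$ and fix a strategy of the first player. Let the second player choose $f(t)$ to maximize $c_{t+N}^\top\hat A^{-t-1}\omega_f(t)$, breaking ties in a fixed order. By induction, $w(t)$ and the vectors $\omega_f(t)$ are $\mathcal B_t$-measurable, and $f(t)$ is $\mathcal B_{t+N}$-measurable. All of them take finitely many values.

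A linear function has the same maximum over a finite set as over its convex hull. Hence

$$c_{t+N}^\top\hat A^{-t-1}\omega_{f(t)}(t)\ \ge\ \Phi_{t+N}(t)\,w(t)+\delta\,|\Phi_{t+N}(t)|\,|w(t)|.$$

By (2), the conditional expectation of the right side given $\mathcal B_t$ is at least $\Phi_t(t)w(t)+|\Phi_t(t)||w(t)|\ge0$.

For every horizon $q$,

$$\hat A^{-q}\xi(q)=\xi(0)+\sum_{t<q}\hat A^{-t-1}\omega_{f(t)}(t).$$

Multiply by $c_{q+N}^\top$ and take expectations. The martingale property lets us replace $c_{q+N}$ by $c_{t+N}$ in the term of index $t$, so that term has nonnegative expectation. We obtain

$$\mathbb E\big[c_{q+N}^\top\hat A^{-q}\xi(q)\big]\ge\|c_0\|^2>0.$$

If $\xi(q)\to0$ uniformly, then (3) makes the left side tend to zero, which is a contradiction. $\blacksquare$

Condition (2) asks that the martingale's valuation of a command change substantially during the $N$ frames after it is issued. We therefore need increments that are large on commands already issued and small on later ones.

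The definition of $\gamma_N$ provides such an increment in the $\ell^2$ sense. However, (2) must hold at every instant, because the controller may act only at favorable times. The next lemma gives an increment that is also smooth on a single time scale, at a cost of only a constant factor.

In Lemmas 2 and 3, the pair $(\hat A,b)$ is controllable and all eigenvalues of $\hat A$ lie outside the unit circle. We write $\gamma$ for the index $\gamma_N$ of these eigenvalues. Let $\mathcal V$ be the space of sequences $t\mapsto c^\top\hat A^{-t-1}b$, $t\in\mathbb Z$, with $c$ complex. It is invariant under shifts in both directions, and its elements decay exponentially as $t\to+\infty$.

**Lemma 2.** There are $\psi\in\mathcal V$ and a complex number $a$ with $|a|<1$ such that $|\psi(0)|\ge0.3$ and

$$\sum_{t\ge0}|\psi(t)-a\psi(t+1)|^2\le1-|a|^2,\qquad\sum_{t\ge N}|\psi(t)-a\psi(t+1)|^2\le\frac{1-|a|^2}{\gamma^2}.\tag{4}$$

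*Proof:* Identify $\psi\in\mathcal V$ with its generating function

$$\sum_{t\ge0}\psi(t)\zeta^t=c^\top\hat A^{-1}(I-\zeta\hat A^{-1})^{-1}b.$$

This function lies in $K_\Theta$, because the spectrum of $\hat A$ is closed under conjugation. Controllability makes the map from $c$ to the generating function injective. By dimension count, $\mathcal V$ is thus identified with all of $K_\Theta$.

Choose a unit vector $\tau\in K_\Theta$ such that $\varphi=(S^*)^{-N}\tau$ has norm $\gamma$. With $H_0$ from Fact 1, we have $\varphi=P_+(\bar H_0\tau)$, and so

$$\gamma=\|P_+(\bar H_0\tau)\|\le\|\bar H_0\tau\|\le\gamma.$$

Equality holds throughout. Therefore $\varphi=\bar H_0\tau$, and

$$|\varphi|=\gamma|\tau|\quad\text{almost everywhere on the unit circle.}\tag{5}$$

Let $\varphi_o$ be the outer factor of $\varphi$. The function $U=\bar\varphi/\varphi_o$ is unimodular. Consider the Hankel operator $\Gamma h=P_{\le0}(Uh)$, where $P_{\le0}$ keeps the Fourier coefficients of nonpositive index. Since $\Gamma\varphi_o=\bar\varphi$, we have $\|\Gamma\|=1$.

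As $1/(2\sqrt e)>0.3$, Fact 2 gives a point $a$ with $\|\Gamma k_a\|>0.3$. So there is a unit vector $h\in H^2$ with

$$\Big|\int Uk_ah\Big|>0.3.$$

The function $\varphi_o/k_a$ is outer, so its polynomial multiples are dense in $H^2$. We may therefore take $h=m\varphi_o/k_a$ with $m$ a polynomial. The two properties of $h$ then read

$$\Big|\int\bar\varphi\,m\Big|>0.3,\qquad\int|1-\bar a\zeta|^2\,|m|^2\,|\varphi|^2=1-|a|^2.\tag{6}$$

Put $\psi=m(S)^*\varphi=P_+(\bar m\varphi)$. Then $|\psi(0)|=|\int\bar m\varphi|>0.3$. The two sums in (4) are the squared norms of

$$(I-aS^*)\psi=P_+\big((1-a\bar\zeta)\bar m\varphi\big)\quad\text{and}\quad(I-aS^*)(S^*)^N\psi=P_+\big((1-a\bar\zeta)\bar m\tau\big).$$

Both bounds now follow from (5) and (6). $\blacksquare$

**Lemma 3.** If $\delta\gamma\ge200$, the game is not winnable.

*Proof:* Take $\psi$ and $a$ from Lemma 2 and put $\mu=|a|$. For $\chi\in\mathcal V$, write $\partial\chi(t)=\chi(t)-a\chi(t+1)$. Then

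$$\chi(t)=\sum_{l\ge0}a^l\,\partial\chi(t+l).\tag{7}$$

Let $L$ be the least positive integer with $1-\mu^{2L}>0.15^2$. We use the convention $0^0=1$.

*Step 1: $\psi$ is large on a block of length $L$.* We have $\psi(0)=\sum_{l<t}a^l\partial\psi(l)+a^t\psi(t)$. By (4) and the Cauchy–Schwarz inequality, the sum has modulus at most $\sqrt{1-\mu^{2t}}$. Hence

$$|\psi(t)|\ge0.15\qquad(0\le t<L).\tag{8}$$

In the same way, (4) and (7) give $|\psi(N)|\le1/\gamma<0.15$. It follows that $L\le N$.

*Step 2: the later blocks of $\psi$ are small.* For $s\in\mathbb Z$, define a Hilbert seminorm on $\mathcal V$ by

$$[\chi]_s^2=\frac{\mu^{1-L}}{1-\mu}\sum_{l\ge0}\mu^l\,|\partial\chi(s+l)|^2.$$

By (7), $|\chi(t)|^2\le(1-\mu)^{-1}\sum_l\mu^l|\partial\chi(t+l)|^2$. Therefore

$$\max_{s\le t<s+L}|\chi(t)|\le[\chi]_s.\tag{9}$$

The choice of $L$ gives $\mu^{L-1}\ge\sqrt{0.9775}$ and $1-\mu^L>0.01125$. Summing a geometric series and using (4), we get

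$$\sum_{j\ge0}[\psi]_{N+jL}^2\le\frac{\mu^{1-L}}{(1-\mu)(1-\mu^L)}\cdot\frac{1-\mu^2}{\gamma^2}\le\frac{180}{\gamma^2}.\tag{10}$$

*Step 3: the martingale.* Consider the integer intervals

$$I_i=[iL,(i+1)L)\quad(i\ge0),\qquad J_j=[N+jL,\,N+(j+1)L)\quad(j\in\mathbb Z).$$

Since $L\le N$, the interval $I_i$ meets only intervals $J_j$ with $j<i$.

Let $\varepsilon_0,\varepsilon_1,\dots$ be independent and uniformly distributed on the unit circle. Fix a nonzero real sequence $\chi_0\in\mathcal V$, and put $\kappa=\pi/(0.3\,\delta)$. Define recursively

$$\Psi_j=\chi_0+\sum_{0\le i\le j}\sigma_i\varepsilon_i\,\psi(\cdot-iL),\qquad\Phi_t=\operatorname{Re}\Psi_j\ \ (t\in J_j),\qquad\sigma_i=\kappa\max_{t\in I_i}|\Phi_t(t)|.$$

Thus $\Psi_j=\chi_0$ for $j<0$. The recursion is well founded, and $\sigma_i$ is a bounded function of $\varepsilon_0,\dots,\varepsilon_{i-1}$.

For $t\in J_j$, let $\mathcal B_t$ be generated by the $\varepsilon_i$ with $i\le j$. Write $\Phi_t(s)=c_t^\top\hat A^{-s-1}b$. Then $(c_t)$ is a real martingale, and $c_0$ is deterministic and nonzero.

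*Step 4: condition (2).* If $t\in I_i$, then $t+N\in J_i$, so

$$\Phi_{t+N}(t)=\operatorname{Re}\Psi_{i-1}(t)+\sigma_i\operatorname{Re}\big(\varepsilon_i\psi(t-iL)\big).$$

Given $\varepsilon_0,\dots,\varepsilon_{i-1}$, the first term is constant and the second has a symmetric distribution. The conditional mean of $|\Phi_{t+N}(t)|$ is therefore at least that of the modulus of the second term. By (8), the latter is

$$\frac2\pi\,\sigma_i\,|\psi(t-iL)|\ge\frac{0.3\,\kappa}{\pi}\,|\Phi_t(t)|=\frac{|\Phi_t(t)|}{\delta}.$$

Conditioning further on $\mathcal B_t$ gives (2).

*Step 5: condition (3).* The random variables $\sigma_i\varepsilon_i$ have mean zero and are mutually orthogonal. By (9), for $j\ge0$,

$$\mathbb E\max_{t\in J_j}|\Phi_t(t)|^2\le[\chi_0]_{N+jL}^2+\sum_{i=0}^j\mathbb E\sigma_i^2\;[\psi]_{N+(j-i)L}^2.$$

Put $\Sigma_q=\sum_{i=0}^q\mathbb E\sigma_i^2$, which is finite. Each $J_j$ meets at most two of the intervals $I_i$. The terms involving $\chi_0$ are summable in $j$, and the times $0\le t<N$ contribute a constant. Summing over $j<q$ and using (10), we obtain

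$$\Sigma_q\le C_0+\frac{360\,\kappa^2}{\gamma^2}\,\Sigma_q,$$

with $C_0$ independent of $q$. Moreover,

$$\frac{360\,\kappa^2}{\gamma^2}=\frac{4000\,\pi^2}{(\delta\gamma)^2}\le\frac{\pi^2}{10}<1.$$

Hence $\Sigma_q$ is bounded, and so $\sup_i\mathbb E\sigma_i<\infty$.

Finally, if $c_\psi$ is the vector that represents $\psi$, then

$$c_{t+N}^\top\hat A^{-t}=c_0^\top\hat A^{-t}+\sum_{0\le iL\le t}\sigma_i\operatorname{Re}(\varepsilon_ic_\psi^\top)\,\hat A^{-(t-iL)}.$$

Since $\sum_{l\ge0}\|\hat A^{-l}\|<\infty$, condition (3) holds. Lemma 1 completes the proof. $\blacksquare$

**Lemma 4.** Let $\hat A=p$ be a real scalar and let $b\ne0$. If $\delta|p|^N\ge1$, the game is not winnable.

*Proof:* Put $\nu=\delta^{-1/N}$, so that $1\le\nu\le|p|$. Let $c_0=1$ and $c_{t+1}=(1\pm\nu)c_t$, with independent fair signs. This is a martingale, and $\mathbb E[\,|c_{t+1}|\mid\mathcal B_t]=\nu|c_t|$. So (2) holds with equality. Also $\mathbb E|c_{t+N}p^{-t}|\le\nu^N$, which is (3). Apply Lemma 1. $\blacksquare$

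We can now state the main result.

**Theorem 1.** Consider an aligned MCN with latency $N$ whose gains $g_f$, $f\in\mathcal F$, are positive and have spread $\delta$.

1. If the MCN is stabilizable, then $\delta\gamma_N<200$, and $\delta|p_j|^N<1$ for every real pole $p_j$.
2. If $\delta\gamma_N<1$ and Assumption Z holds, then the MCN is LTI stabilizable.

*Proof:* (**Necessity**) The claims are immediate if $\delta=0$ or if no pole lies outside the unit circle. Otherwise, choose a real matrix $R$ of full row rank with $RA=\hat AR$, where the eigenvalues of $\hat A$ are the poles outside the circle. The pair $(\hat A,RB)$ is controllable, because $(A,B)$ is stabilizable.

Put $\xi(t)=Rx(t+D)$. By Proposition 1,

$$\xi(t+1)=\hat A\xi(t)+g_{f(t)}\,w(t)\,RB.$$

The initial value $\xi(0)=\hat A^DRx(0)$ can be prescribed by choosing $x(0)$. The outputs up to time $t$ are determined by $x(0)$ and by $w(s),f(s)$ for $s\le t-N$. Hence an informed controller is a strategy for the first player in the game with

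$$b=\bar g\,RB,\qquad\omega_f(t)=g_f\,w(t)\,RB.$$

If the controller stabilizes the MCN, this game is winnable. Lemma 3 then gives $\delta\gamma_N<200$.

For a real pole $p_j$, take $R$ to be a corresponding left eigenvector and use Lemma 4.

(**Sufficiency**) Choose $\beta<1$ so close to 1 that the index $\gamma'$ of the poles $p_j/\beta$ satisfies $\delta\gamma'<1$. Let $H_0$ be a real minimizer in Fact 1 for these poles, and put

$$H(\zeta)=(\beta\zeta)^NH_0(\beta\zeta).$$

Then $H$ is stable and divisible by $\zeta^N$, and $\delta\|H\|_\infty<1$. Also $1-H$ vanishes at the points $\alpha_j$, with their multiplicities.

Choose $F$ such that $A+BF$ is stable. The plant has the coprime factorization $\zeta^rQ/M$, where

$$M=\frac{\det(zI-A)}{\det(zI-A-BF)},\qquad\zeta^rQ=C(zI-A-BF)^{-1}B.$$

The zeros of $M$ in the closed disc are the $\alpha_j$. By Assumption Z and the definition of $r$, the column $Q$ vanishes nowhere in the closed disc. It therefore has a stable real rational left inverse $Q^\sharp$.

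Define the stable functions

$$Y=\frac{1-H}{M},\qquad X=\bar g^{-1}\zeta^{-N}HQ^\sharp,$$

and use the controller $w=-Y^{-1}Xy$. It is causal because $Y(0)=1$. The identity $YM+X\,\bar g\,\zeta^{D+r}Q=1$ shows that it internally stabilizes the loop with gain $\bar g$.

With a switching gain we have $u=\zeta^D(\bar gw+e)$, where $|e(t)|\le\delta|\bar gw(t)|$. The closed-loop transfer function from $e$ to $\bar gw$ is $-H$. Since $\delta\|H\|_\infty<1$, the bounded real lemma gives a quadratic Lyapunov function that decreases strictly for all these gains. The loop is thus uniformly exponentially stable. $\blacksquare$

**Corollary 1.** In the setting of Theorem 1, suppose that Assumption Z holds and that exactly one pole $p$, counted with multiplicity, lies outside the unit circle. Then stabilizability and LTI stabilizability are both equivalent to $\delta|p|^N<1$.

*Proof:* The pole $p$ is real, and $\gamma_N=|p|^N$. $\blacksquare$

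## 5. Redundancy required for fault tolerant stabilizability

We now let the designer choose the weights, and we take $\mathcal F=\mathcal F_k$. Let $\lambda$ be the largest number of link-disjoint routes. By Menger's theorem, $\lambda$ is also the least size of a cut separating $v_c$ from $v_u$. If $\lambda\le k$, failures can disconnect the plant permanently, so we assume $\lambda>k$.

In an aligned network each command travels separately from the others. It therefore makes sense to allow *dynamic routing*, in which the informed controller chooses a nonnegative weight function together with each command.

**Theorem 2.** Fix a plant, a graph with $\lambda>k$, and an aligned schedule with latency $N$. Let $\mathcal F=\mathcal F_k$.

1. If the MCN is stabilizable with some nonnegative weights, or with dynamic routing, then $\gamma_N<200\,(2\lambda-k)/k$. Moreover, $|p_j|^N<(2\lambda-k)/k$ for every real pole $p_j$.
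2. If $\gamma_N<(2\lambda-k)/k$ and Assumption Z holds, then there are static positive weights for which the MCN is LTI stabilizable.

*Proof:* Put $\delta_*=k/(2\lambda-k)$. This is the spread of the interval $[1-k/\lambda,\,1]$.

(**Necessity**) Fix a cut with $\lambda$ links, and assign each route to its first link in the cut. For any nonnegative weights, the $k$ heaviest of these $\lambda$ classes have total weight at least $(k/\lambda)g_\varnothing$. The corresponding links form a set $f\in\mathcal F_k$ with $g_f\le(1-k/\lambda)g_\varnothing$.

For each command, the convex hull of the gains therefore contains the two numbers

$$(1\pm\delta_*)\Big(1-\frac k{2\lambda}\Big)g_\varnothing.$$

Repeat the necessity proof of Theorem 1 with spread $\delta_*$ and $b=RB$. The first player now announces the number $(1-k/(2\lambda))\,g_\varnothing w(t)$ and the vectors $g_fw(t)RB$. The game allows these to be chosen anew at each time, so dynamic routing is covered. Lemmas 3 and 4 give the two inequalities.

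(**Sufficiency**) Select $\lambda$ link-disjoint routes. Let $\iota(v)$ be the number of selected links entering the node $v$. Give each selected link entering $v$ the weight $1/\iota(v)$, and give all other links weight zero.

By forward induction, the paths from $v_c$ to any node of a selected route have total weight 1. Every intermediate node has as many selected outgoing links as incoming ones. By backward induction, the paths from such a node $v$ to $v_u$ have total weight $\iota(v)/\lambda$, and the same formula holds for $v=v_u$.

Hence $g_\varnothing=1$, and the routes through any one selected link have total weight $1/\lambda$. It follows that $1-k/\lambda\le g_f\le1$ for all $f\in\mathcal F_k$, so $\delta\le\delta_*$ and $\delta\gamma_N<1$. This strict inequality persists when the zero weights are replaced by small positive ones. Apply Theorem 1. $\blacksquare$

The weights in this proof come from one maximum flow computation, with no enumeration of failure configurations.

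The converse extends to schedules that are not aligned, for cuts of the following kind.

**Definition 5.** A set $E_0$ of links is a *section* if every route contains exactly one link of $E_0$ and, for each $e\in E_0$, the delay $d(\rho,e)$ is the same for all routes through $e$.

The links leaving $v_c$ form a section for every graph and every schedule.

**Theorem 3.** Consider an MCN with any schedule and any static real weights, and let $\mathcal F=\mathcal F_k$. If it is stabilizable, then the size $\Lambda$ of every section satisfies $\Lambda>k$ and

$$\gamma_N<200\,\frac{2\Lambda-k}{k}.$$

*Proof:* A section $E_0$ is a cut, so $\Lambda>k$. We may assume that some pole lies outside the unit circle. Take $R$ and $\hat A$ as in Theorem 1.

Let only links of $E_0$ fail. Each of them carries one command per frame, so $f(t)$ can be any sequence of subsets of $E_0$ of size at most $k$. For these patterns, the outputs up to time $t$ are determined by $x(0)$ and by $w(s),f(s)$ for $s\le t-N$. Define

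$$b_f=\sum_{\rho\cap f=\varnothing}W(\rho)\,\hat A^{-d(\rho)}RB,\qquad\xi(t+1)=\hat A\xi(t)+b_{f(t)}w(t),\qquad\xi(0)=Rx(0).$$

By (1), the difference $\xi(t)-Rx(t)$ is a linear combination, with bounded coefficients, of the last $\max_\rho d(\rho)$ commands. A stabilizing controller therefore makes $\xi(t)\to0$ uniformly. Applied to the fault-free pattern, this shows that $(\hat A,b_\varnothing)$ is controllable.

Every route contains exactly one link of $E_0$. So the average of $b_f$ over the subsets of $E_0$ of size $k$ is $(1-k/\Lambda)b_\varnothing$. The convex hull of the vectors $b_f$ thus contains $(1\pm\delta)b$, where

$$b=\Big(1-\frac k{2\Lambda}\Big)b_\varnothing,\qquad\delta=\frac k{2\Lambda-k}.$$

The game with $\omega_f(t)=w(t)b_f$ is winnable, and Lemma 3 gives the claim. $\blacksquare$

**Corollary 2.** Fix a sampled plant satisfying Assumption Z. Suppose that it is stabilizable under $\mathcal F_k$ by some informed controller, over some network with $\Lambda$ links leaving $v_c$, with any static real weights and all route delays at least $D$. Then it is LTI stabilizable under $\mathcal F_k$ over $200\Lambda$ parallel routes of delay $D$ and equal weight.

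*Proof:* By Theorem 3 and the monotonicity of the index,

$$\gamma_{D+r}<200\,\frac{2\Lambda-k}{k}<\frac{2(200\Lambda)-k}{k}.$$

The right side is the reciprocal of the spread of $200\Lambda$ parallel routes of equal weight. Apply Theorem 1. $\blacksquare$

## 6. Example: the cost of latency

Consider first a sampled plant satisfying Assumption Z with unstable poles $-2$ and $-1$. These are the poles used in the example of Di Benedetto et al. (2011). Here $\gamma_N=2^N$.

Take an aligned network with $\lambda=3$ and $k=1$, so that $(2\lambda-k)/k=5$. For $N=2$, Theorem 2 gives one LTI controller that withstands arbitrary switching. For $N\ge3$, no informed controller succeeds with any nonnegative weights. This is so even though every single failure configuration leaves the network connected.

The second example shows that the individual poles do not determine the answer. Sample the plant $(s-s_0)^{-n}$, where $s_0>0$ and $n\ge2$, with period $T$, and measure its state. Keep the physical latency $\ell=NT$ fixed and let $T\to0$.

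Let $J$ be the lower shift matrix and put $\alpha=e^{-s_0T}$. Definition 4 gives $S=(J+\alpha I)(I+\alpha J)^{-1}$. Hence

$$S^{-N}\longrightarrow\exp\big(s_0\ell\,(I-J)(I+J)^{-1}\big).$$

The modulus of the lower left entry of this matrix gives

$$\lim_{T\to0}\gamma_N\ \ge\ e^{s_0\ell}\sum_{j=1}^{n-1}\binom{n-2}{j-1}\frac{(2s_0\ell)^j}{j!}.\tag{11}$$

For fixed $s_0\ell$, the right side is unbounded in $n$. Three familiar measures of instability miss this growth.

- The growth of any one pole over the latency is $p^N=e^{s_0\ell}$, whatever the value of $n$.
- The topological entropy per frame is $ns_0T$, which tends to zero.
- Mean-square stabilization under independent random gains depends on the least $H^2$ norm of an interpolant in Fact 1. This norm is $\|S^{-N}P_{K_\Theta}1\|\le\gamma_N\sqrt{1-\alpha^{2n}}$, which also tends to zero.

For $n=8$ and $s_0\ell=3$, the right side of (11) exceeds $63000$. For small $T$, Theorem 2 then requires $\lambda>158k$ of every informed controller, in an aligned network with nonnegative weights. The bound from a single pole gives only $\lambda>10.5k$.

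## 7. Conclusions

For single-input aligned MCNs satisfying Assumption Z, with nonnegative weights and arbitrarily switching actuation failures, the number of disjoint routes needed to withstand $k$ failures per command is $k\gamma_N$ up to absolute constant factors. Static weights and one LTI controller attain this order. Fault detection, nonlinear reconfiguration and dynamic routing together cannot improve it. With a single pole outside the unit circle, the condition is exact.

We have not optimized the constant 200, and we do not determine the best constant. For schedules that are not aligned, Theorem 3 is only a necessary condition: it uses the shortest delay, and it does not apply to cuts whose links mix commands of different ages. A matching characterization for such schedules remains open, as do the cases of several inputs, of failures in the sensing network, and of failures with a prescribed dwell time.
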